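\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FX}{\widetilde{\mathcal{X}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf The Set of Variational Equilibria of Congestion Games with Block-Rate Tariffs: Capacities versus Other Coupling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
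When prices have kinks, an atomic congestion game can have many variational Nash equilibria, even on parallel arcs. We describe the set that they form. Suppose that costs are convex and nondecreasing, and that players treat resources as substitutes, as they do on parallel arcs or polymatroids with separable concave utilities. If the coupling constraints bound each load separately, the equilibrium set is connected, and it is contractible for semialgebraic data. For strictly increasing costs, we then bound the distance between equilibrium loads by the relative jumps of the slopes; the constant is optimal when no capacity lies on a kink. Conversely, for a fixed total demand, such capacities are the only convex coupling constraints that give a connected equilibrium set in every parallel-arc game. They are also the only ones that always give uniqueness for smooth, strictly increasing convex costs. Finally, given enough resources, one ramp constraint can add to the equilibrium set a disjoint homeomorphic copy of any compact polyhedron.
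\end{abstract}

\section{Introduction}

\paragraph{Motivation}
An operator who forecasts a load by computing one equilibrium needs to know how the other equilibria relate to it. They may be small deformations of the computed one, or they may form separate regimes that no local analysis will reveal.

Wan, Jacquot, Beaude and Oudjane \cite{WJBO} estimate the variational Nash equilibria (VNEs) of large congestion games with nondifferentiable costs. Their application, electric vehicle charging, combines a block-rate tariff, a capacity for each period and one ramp constraint. They observe that a single kink can destroy the monotonicity of the game, so that there may be several VNEs. They then bound the distance between any two of them.

We ask what this set of equilibria looks like, and how its shape depends on the coupling constraints. The estimates of \cite{WJBO} treat all convex coupling constraints alike. We find that capacities on single resources behave differently from every other convex constraint.

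\paragraph{Related works}
For differentiable costs and no coupling constraint, uniqueness is well understood. Orda, Rom and Shimkin \cite{ORS} prove it on parallel arcs. After partial results in \cite{HT}, Harks \cite[Thm.~4.1]{Harks} proves it for all polymatroids, with continuously differentiable, strictly increasing, convex, player-specific costs. The networks that guarantee uniqueness are characterized in \cite{RS,BFHH}, and the classes of $C^2$ costs in \cite{HarksMono}. We give the corresponding characterization for coupling constraints.

Normalized equilibria of routing games with side constraints are studied by El Azouzi and Altman \cite{EA}. That capacities preserve uniqueness for smooth costs is close to \cite{ORS,EA}. In the smooth case, our contribution is the converse.

For nondifferentiable costs, the case of one resource is that of a Cournot market, where the total output remains unique \cite{SY}. With several resources, the loads need not be unique. Bounds on their distance follow from \cite[Thm.~1]{WJBO} and \cite[Thm.~1]{JWBO}. These hold for general convex action sets and coupling constraints, but they do not vanish with the kinks and give no topological information.

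Several of our tools are borrowed. We compare two equilibria through the signs of their load differences, as in \cite{ORS,Harks}, but in the form of an $\ell_1$-accretivity inequality. Studying a solution set through uniquely solvable approximations is the method of Aronszajn and of Browder and Gupta \cite{BG}. Universality theorems for equilibria of finite games are due to Datta \cite{Datta} and to Balkenborg and Vermeulen \cite{BV}.

\paragraph{Main contributions}
Costs are convex and nondecreasing throughout. The first two results assume that resources are substitutes (Asm.~\ref{as:subs}) and that the coupling set is a box.
\begin{itemize}
\item For strictly increasing costs, we bound the $\ell_1$ distance between two equilibrium loads by a sum over the resources that sit on the same kink at both (Thm.~\ref{th:diam}). The coefficients do not depend on the numbers of players and resources. They are optimal when no capacity lies on a kink.
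\item The set of VNEs is connected. For semialgebraic data, such as block-rate tariffs with quadratic utilities, it is contractible (Thm.~\ref{th:contr}).
\item Fix the total demand and let the number of players be arbitrary. A convex coupling constraint gives a connected set of VNEs in all parallel-arc games with block-rate tariffs if and only if it is equivalent to a box. The same condition characterizes uniqueness for smooth, strictly increasing costs (Thm.~\ref{th:box}).
\item With a common block-rate tariff, quadratic utilities and enough periods, one ramp constraint can create a disjoint set of VNEs homeomorphic to any compact polyhedron. This happens although every Nash equilibrium of the unconstrained game satisfies the ramp constraint strictly (Thm.~\ref{th:ramp}).
\end{itemize}

Sec.~\ref{sec:model} sets up the model and a comparison lemma. Sec.~\ref{sec:main} states the results on capacities and their converse. Sec.~\ref{sec:ev} returns to vehicle charging. The longer proofs are in the appendices.

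\section{Congestion Games with Kinked Costs}\label{sec:model}

\subsection{Model and equilibria}

There are $I$ players and $T$ resources. Player $i$ chooses $x_i=(x_{i,t})_t$ in a set $\X_i\subset\R^T_+$. Capital letters denote loads: $X=\sum_i x_i$, $Y=\sum_i y_i$, and so on. Player $i$ minimizes
\[
\textstyle\sum_t x_{i,t}\,c_t(X_t)-u_i(x_i).
\]
The coupling constraint is $X\in A$. We write $\FX=\prod_i\X_i$ and $\FX(A)=\{x\in\FX: X\in A\}$.

\begin{assumption}\label{as:basic}
Each $\X_i$ is a nonempty polytope, and $u_i$ is concave on an open convex set containing it. Each $c_t:\R\to\R$ is convex and nondecreasing. The set $A$ is closed and convex, and $\FX(A)\neq\emptyset$.
\end{assumption}

A \emph{kink} of $c_t$ is a point where the left and right derivatives $c_t^-$ and $c_t^+$ differ. ``Strictly increasing'' refers to $\R_+$. A \emph{block-rate tariff} is a convex, strictly increasing function with finitely many affine pieces. A \emph{box} is a product $\prod_t A_t$ of closed intervals, possibly unbounded. Boxes describe upper and lower capacities, and $\R^T$ is a box. In a \emph{parallel-arc game}, the action sets are
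\begin{equation}\label{eq:arc}
\X_i=\{x_i:\ \textstyle\sum_t x_{i,t}=m_i,\ \underline x_{i,t}\le x_{i,t}\le\overline x_{i,t}\},
\end{equation}
and the total demand is $M=\sum_i m_i$.

We denote by $\|\cdot\|$ the Euclidean norm, by $e_t$ the unit vectors, by $N_A$ the normal cone of $A$, and by $\Pi_Z$ the projection on an interval $Z$. We put $s_+=\max(s,0)$ and $\sgn0=0$.

\begin{definition}\label{def:vne}
An array $g\in\R^{IT}$ \emph{supports} $x\in\FX(A)$ if $x$ minimizes $w\mapsto\sum_i(\langle g_i,w_i\rangle-u_i(w_i))$ over $\FX(A)$. The profile $x$ is a \emph{VNE} if it is supported by an array
\begin{equation}\label{eq:g}
g_{i,t}=c_t(X_t)+a_{i,t}x_{i,t},\qquad a_{i,t}\in\partial c_t(X_t).
\end{equation}
The set of VNEs is denoted by $\E(A)$.
\end{definition}

By the first-order condition for a convex minimum, this is the variational inequality of \cite[Def.~2 and Lemma~1]{WJBO}. At a kink, the slope $a_{i,t}$ may depend on the player. The set $\E(A)$ is nonempty \cite[Prop.~1]{WJBO}. It is compact because $\partial c_t$ is locally bounded and has a closed graph. The set $\E(\R^T)$ consists of the Nash equilibria of the unconstrained game.

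If $g$ supports $x$ and $h$ supports $y$, adding the two optimality inequalities gives
\begin{equation}\label{eq:add}
\textstyle\sum_{i,t}(g_{i,t}-h_{i,t})(x_{i,t}-y_{i,t})\le0 .
\end{equation}

The next example uses the cost function of \cite[Ex.~1]{WJBO}. Its equilibrium loads are not unique, and its equilibrium set is not convex.

\begin{example}\label{ex:bent}
Take four resources, with $c_0(s)=\max(s,3s-8)$, $c_1(s)=c_3(s)=7+s/2$ and $c_2(s)=8+s/2$. Two players have demand $3$ and zero utility. The first can use resources $0,1,2$ and the second $0,3$. For $|z|\le\frac12$, let
\begin{align*}
x_1&=(2-z,\ 1+z-z_+/2,\ z_+/2,\ 0),\\
x_2&=(2+z,\ 0,\ 0,\ 1-z).
\end{align*}
On the private resources that they use, the players have marginal costs $8+z-z_+/2$ and $8-z$. These lie in $[6-z,10-3z]$ and $[6+z,10+3z]$, their respective ranges of marginal costs on resource $0$. For $z\le0$, resource $2$ is unused and has marginal cost $8\ge8+z$. So all these profiles are Nash equilibria. The midpoint of those for $z=\pm\frac12$ is not, since player $1$ then uses resources $1$ and $2$ at different marginal costs.
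\end{example}

\subsection{Substitutes and a comparison lemma}

Our structural assumption says that, when prices change, a player's total demand for the resources that became dearer does not increase.

\begin{assumption}\label{as:subs}
There is $\alpha\ge0$ such that, for each $i$, the function $v_i=u_i+\frac\alpha2\|\cdot\|^2$ is concave on $\X_i$, and the demand $\mathcal D_i(p)=\arg\max_{\X_i}(v_i-\langle p,\cdot\rangle)$ satisfies
\begin{equation}\label{eq:subs}
\sum_{t:\,p_t>q_t}(x_t-y_t)\le0
\end{equation}
for all $p,q\in\R^T$, $x\in\mathcal D_i(p)$ and $y\in\mathcal D_i(q)$.
\end{assumption}

\begin{lemma}\label{lm:subs}
Property \eqref{eq:subs} holds in both of the following cases.

(1) The set $\X_i$ is defined by bounds on each $x_{i,t}$ and on $\sum_tx_{i,t}$, and $v_i$ is a sum of concave functions, each of one of these $T+1$ quantities.

(2) The function $v_i$, extended by $-\infty$ outside $\X_i$, is $\mathrm M^\natural$-concave.
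\end{lemma}
\begin{proof}See Appendix~\ref{app:lemmas}.\end{proof}

Case (1) covers fixed and elastic demands on parallel arcs, with both utilities proposed in \cite{WJBO}. For $u_i=-\omega_i\|x_i-y_i^0\|^2$ one can take $\alpha=2\min_i\omega_i$, and for $u_i=\omega_i\log(1+\sum_tx_{i,t})$ one takes $\alpha=0$. Case (2) covers separable concave utilities on polymatroid base polytopes \cite{Murota,MS}.

\begin{lemma}[Comparison of two profiles]\label{lm:comp}
Under Asms.~\ref{as:basic} and \ref{as:subs}, let $A$ be a box, let $g$ support $x$, let $h$ support $y$, and put $d=x-y$. There are $\nu\in N_A(X)$ and $\nu'\in N_A(Y)$ such that the numbers
\begin{align*}
\mu_{i,t}&=g_{i,t}-h_{i,t}+\alpha d_{i,t}+\nu_t-\nu'_t,\\
\sigma_t&=\textstyle\sum_i\sgn(\mu_{i,t})\,d_{i,t}
\end{align*}
satisfy $\sum_t\sigma_t\le0$.

Call $t$ \emph{ordered} if $(g_{i,t}-h_{i,t}+\alpha d_{i,t})d_{i,t}>0$ for every $i$ with $d_{i,t}\ne0$ and $d_{i,t}(X_t-Y_t)\ge0$. For ordered $t$, one has $\sigma_t\ge|X_t-Y_t|$.
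\end{lemma}
\begin{proof}See Appendix~\ref{app:lemmas}.\end{proof}

This lemma takes the place of monotonicity in what follows.

\section{The Set of VNEs}\label{sec:main}

\subsection{Its size under capacities}

\begin{theorem}[Loads differ only through kinks]\label{th:diam}
Under Asms.~\ref{as:basic} and \ref{as:subs}, let $A$ be a box. Suppose that every $c_t$ is strictly increasing, or that $\alpha>0$. For $x,y\in\E(A)$, let $\mathcal K$ be the set of $t$ such that $X_t=Y_t$ and this load is a kink of $c_t$. For $t\in\mathcal K$, put
\[
\gamma_t=\frac{c_t^+(X_t)-c_t^-(X_t)}{c_t^+(X_t)+c_t^-(X_t)+2\alpha}.
\]

(1) If, for each $t$, no endpoint of $A_t$ is a kink of $c_t$, then
\begin{equation}\label{eq:diam}
\|X-Y\|_1\le2\sum_{t\in\mathcal K}\gamma_tX_t .
\end{equation}

(2) Without this condition, \eqref{eq:diam} holds with $4$ in place of $2$.

(3) Bound \eqref{eq:diam} is sharp. For any $\alpha\ge0$ and $0<a^-<a^+$, the ratio of its two sides comes arbitrarily close to $1$ in two-player parallel-arc games with $A=\R^T$ and a single kink, of slopes $a^-$ and $a^+$.
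\end{theorem}
\begin{proof}See Appendix~\ref{app:diam}.\end{proof}

Suppose that the total demand $M$ is fixed and that $\gamma_t\le\gamma$ on $\mathcal K$. Then $\sum_{t\in\mathcal K}X_t\le\sum_t\min(X_t,Y_t)=M-\frac12\|X-Y\|_1$, so \eqref{eq:diam} gives
\begin{equation}\label{eq:share}
\tfrac12\|X-Y\|_1\le\frac{\gamma}{1+\gamma}\,M .
\end{equation}
The theorem also gives a test for uniqueness that needs only one equilibrium.

\begin{corollary}\label{cor:unique}
Under Asms.~\ref{as:basic} and \ref{as:subs}, let $A$ be a box and let the costs be strictly increasing. A VNE with no load on a kink is the only VNE.
\end{corollary}
\begin{proof}
Let $x$ be this VNE and let $y$ be any VNE. Then $\mathcal K=\emptyset$, so $X=Y$. Now \eqref{eq:add} reads $\sum_{i,t}c_t'(X_t)(x_{i,t}-y_{i,t})^2\le0$. If $x_{i,t}\ne y_{i,t}$, then $X_t>0$ and hence $c'_t(X_t)>0$, a contradiction.
\end{proof}

For player-independent costs, Cor.~\ref{cor:unique} contains the uniqueness theorem of \cite{Harks}. Thm.~\ref{th:diam} measures how far uniqueness of the load can fail without differentiability.

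\subsection{Its shape under capacities}

\begin{theorem}[VNEs form a connected set]\label{th:contr}
Under Asms.~\ref{as:basic} and \ref{as:subs}, let $A$ be a box.

(1) For every open set $\mathcal U\supset\E(A)$, the inclusion $\E(A)\to\mathcal U$ is homotopic to a constant map. In particular, $\E(A)$ is connected.

(2) If the functions $c_t$ and $u_i$ are semialgebraic, then $\E(A)$ is contractible.
\end{theorem}
\begin{proof}See Appendix~\ref{app:contr}.\end{proof}

Neither strictly increasing costs nor strictly concave utilities are needed. Under these hypotheses there is either one VNE or a continuum of them. With block-rate tariffs and quadratic utilities, any two VNEs are joined by a path of VNEs.

The proof smooths each kink at a slightly different position for each player. Each smoothed problem has exactly one solution, each VNE solves one of these problems, and the problems are indexed by a convex set.

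\subsection{Only capacities have this property}

Fix $T$ and $M>0$, and let $\Delta_M=\{X\in\R^T_+:\sum_tX_t=M\}$. A parallel-arc game with total demand $M$ depends on $A$ only through $A\cap\Delta_M$.

\begin{theorem}[Characterization of capacities]\label{th:box}
Let $A\subset\R^T$ be a closed convex set that meets $\Delta_M$. Consider the parallel-arc games with any number of players, total demand $M$, zero utilities and $\FX(A)\ne\emptyset$. The following are equivalent.

(1) $A\cap\Delta_M=B\cap\Delta_M$ for some box $B$.

(2) $\E(A)$ is connected in every such game whose costs $c_1,\dots,c_T$ are block-rate tariffs.

(3) $\E(A)$ is a single point in every such game whose costs are $C^\infty$, convex and strictly increasing.
\end{theorem}
\begin{proof}See Appendix~\ref{app:box}.\end{proof}

For $0<b<M$, condition (1) fails for the ramp constraint $|X_T-X_1|\le b$ when $T\ge3$. It also fails for the joint capacity $X_1+X_2\le b$ when $T\ge4$. The latter is a polymatroid constraint. So a type of constraint that preserves uniqueness when imposed on each player can destroy it when shared.

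The mechanism is as follows. The multiplier of the constraint acts as a toll, and draws small players to some resource. They push its load past a kink. The price hardly changes, but the steeper slope drives large players away, even toward resources with a higher toll. The load can then move in a direction that keeps the constraint binding. The proof shows that every constraint violating (1) admits such a direction.

\section{Application to Electric Vehicle Charging}\label{sec:ev}

In the charging model of \cite[Sec.~IV]{WJBO}, the action sets are \eqref{eq:arc} and the utilities are $-\omega_i\|x_i-y^0_i\|^2$ with $\omega_i\ge1$. The tariff has slopes $0.1$, $0.2$ and $0.5$, with kinks at $500$ and $1000$. The constraints are $X_t\le1400$ and $|X_T-X_1|\le50$.

\subsection{Block rates and capacities}

First omit the ramp constraint. By Thm.~\ref{th:contr}, the set of VNEs is contractible for every feasible fleet. Thm.~\ref{th:diam} applies with $\alpha=2$, and the two kinks have coefficients $\gamma_t=1/43$ and $3/47$. A period on the first kink contributes less than $24$ to \eqref{eq:diam}, and a period on the second less than $128$.

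By \eqref{eq:share}, one passes from any equilibrium load to any other by shifting at most $6\%$ of the total energy, whatever the numbers of vehicles and periods. These bounds also hold in the full model for two VNEs at which the ramp constraint is slack, since these remain VNEs when it is removed.

\subsection{Adding one ramp constraint}

Thm.~\ref{th:box} shows that a ramp constraint can disconnect the set of VNEs. It can in fact create components of any polyhedral shape, even when all periods have the same tariff. A compact polyhedron is the underlying space of a finite simplicial complex.

\begin{theorem}[One ramp constraint creates any polyhedron]\label{th:ramp}
Let $c$ be a block-rate tariff with a kink at $\bar X>0$, and let $0<b<\bar X$ be such that $\bar X-b$ is not a kink. Let $K$ be a nonempty compact polyhedron. There is a parallel-arc game, with $I$ and $T$ depending on $K$, with $c_t=c$ for all $t$, and with utilities $-\omega_i\|x_i-y_i^0\|^2$ where $\omega_i>0$ and $y^0_i\in\R^T$, that has the following property. For $A=\{X:|X_T-X_1|\le b\}$,
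\[
\E(A)=\E(\R^T)\sqcup\mathcal F ,
\]
where $\E(\R^T)$ is contractible and $\mathcal F$ is homeomorphic to $K$. The constraint is slack on $\E(\R^T)$ and binding on $\mathcal F$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ramp}.\end{proof}

One may take the tariff of \cite{WJBO}, with $\bar X=500$ and $b=50$. All loads in the construction are then close to $450$ or $500$, so the capacities are inactive. This is a worst-case statement, and it makes no claim about the random instance simulated in \cite{WJBO}. Our weights $\omega_i$ may be large, the preferred profiles $y_i^0$ need not be feasible, and $\mathcal F$ has small diameter.

\section{Conclusion}

When resources are substitutes and each load is constrained separately, kinks can replace the unique equilibrium by a connected set. For strictly increasing costs, the spread of its loads is controlled by the jumps of the slopes. For a fixed total demand, every convex coupling constraint that is not equivalent to capacities admits a parallel-arc game with separate equilibrium regimes. It remains open whether the semialgebraic hypothesis can be removed from Thm.~\ref{th:contr}(2).

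\appendices

\section{Proofs of Lemmas \ref{lm:subs} and \ref{lm:comp}: Substitutes and Comparison}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:subs}]
Let $x\in\mathcal D_i(p)$, $y\in\mathcal D_i(q)$, $d=x-y$ and $S=\{t:p_t>q_t\}$. We may assume $S\ne\emptyset$.

(1) Suppose that $\sum_{t\in S}d_t>0$, and pick $s\in S$ with $d_s>0$. If some $t\notin S$ has $d_t<0$, put $e=e_s-e_t$. Otherwise $\sum_td_t>0$, and we put $e=e_s$. In both cases $\langle p-q,e\rangle>0$.

Replace $(x,y)$ by $(x-\eps e,y+\eps e)$, with $\eps>0$ small. For each of the $T+1$ quantities, its two values either stay fixed or move toward each other by the same amount. So both points remain in $\X_i$, and concavity gives
\[
v_i(x-\eps e)+v_i(y+\eps e)\ge v_i(x)+v_i(y).
\]
The optimality of $x$ and $y$ then yields $\langle p-q,e\rangle\le0$, a contradiction.

(2) Let $V(p)=\max_{\X_i}(v_i-\langle p,\cdot\rangle)$. By the conjugacy theorem of \cite{MS}, $V$ is $\mathrm L^\natural$-convex. Thus, for all $p',q'$ and all $\eps\ge0$,
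\[
V(p')+V(q')\ge V((p'-\eps\one)\vee q')+V(p'\wedge(q'+\eps\one)).
\]
Put $r=p\wedge q$ and $\eps=\min_{t\in S}(p_t-q_t)$. Apply the inequality to $(p,r,\eps)$ and to $(r+\eps\one_S,q,0)$, and add:
\[
V(p)+V(q)\ge V(p-\eps\one_S)+V(q+\eps\one_S).
\]
Testing the last two maxima with $x$ and $y$ shows that the right side is at least $V(p)+V(q)+\eps\sum_{t\in S}d_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:comp}]
All constraints are polyhedral. Hence there is $\nu\in N_A(X)$ such that each $x_i$ minimizes $\langle g_i+\nu,\cdot\rangle-u_i$ on $\X_i$ \cite[Thms.~23.8, 23.9]{Rock}. Write $-u_i=-v_i+\frac\alpha2\|\cdot\|^2$. Since $-v_i$ is convex, $x_i$ remains optimal when the quadratic term is linearized at $x_i$. So $x_i\in\mathcal D_i(g_i+\nu+\alpha x_i)$. In the same way, $y_i\in\mathcal D_i(h_i+\nu'+\alpha y_i)$.

These two price vectors differ by $(\mu_{i,t})_t$. Applying \eqref{eq:subs} in both orders gives $\sum_t\sgn(\mu_{i,t})d_{i,t}\le0$. Summing over $i$ gives $\sum_t\sigma_t\le0$.

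Let $t$ be ordered. Because $A$ is a box, $(\nu_t-\nu'_t)(X_t-Y_t)\ge0$. Exchanging the roles of $x$ and $y$ does not change $\sigma_t$, so we may assume that both factors are nonnegative. If $d_{i,t}>0$, then $\mu_{i,t}>0$ and $\sgn(\mu_{i,t})d_{i,t}=d_{i,t}$. If $d_{i,t}\le0$, then $\sgn(\mu_{i,t})d_{i,t}\ge d_{i,t}$ in any case. Thus $\sigma_t\ge\sum_id_{i,t}=|X_t-Y_t|$.
\end{proof}

\section{Proof of Thm.~\ref{th:diam}: Distance between Loads}\label{app:diam}

Let $g$ and $h$ be arrays \eqref{eq:g} supporting $x$ and $y$, with slopes $a_{i,t}$ and $b_{i,t}$. Then
\begin{multline*}
g_{i,t}-h_{i,t}+\alpha d_{i,t}=c_t(X_t)-c_t(Y_t)\\
+(a_{i,t}-b_{i,t})y_{i,t}+(a_{i,t}+\alpha)d_{i,t}.
\end{multline*}
Let $t\notin\mathcal K$, and suppose that $d_{i,t}>0$ and $X_t\ge Y_t$. Then $a_{i,t}\ge b_{i,t}$. Also $X_t>0$, so $a_{i,t}+\alpha>0$. The expression above is therefore positive. The case of opposite signs is symmetric, so $t$ is ordered. Lemma~\ref{lm:comp} gives
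\begin{equation}\label{eq:K}
\|X-Y\|_1\le-\textstyle\sum_{t\in\mathcal K}\sigma_t .
\end{equation}
Fix $t\in\mathcal K$, and put $L=c_t^-(X_t)+\alpha$ and $U=c_t^+(X_t)+\alpha$. Then $\gamma_t=(U-L)/(U+L)$.

(1) Here $\nu_t=\nu'_t=0$, so $\mu_{i,t}=(a_{i,t}+\alpha)x_{i,t}-(b_{i,t}+\alpha)y_{i,t}$. If $d_{i,t}>0>\mu_{i,t}$, then $Lx_{i,t}\le Uy_{i,t}$. This is equivalent to $d_{i,t}\le\gamma_t(x_{i,t}+y_{i,t})$. The case $d_{i,t}<0<\mu_{i,t}$ is symmetric. Hence, for every $i$,
\[
\sgn(\mu_{i,t})d_{i,t}\ge-\gamma_t(x_{i,t}+y_{i,t}).
\]
So $\sigma_t\ge-2\gamma_tX_t$, and \eqref{eq:K} gives \eqref{eq:diam}.

(2) By symmetry, assume $\nu_t\ge\nu'_t$. If $\mu_{i,t}\le0$, then again $Lx_{i,t}\le Uy_{i,t}$, so $d_{i,t}\le(1-L/U)x_{i,t}\le2\gamma_tx_{i,t}$. Since $\sum_id_{i,t}=0$,
\[
\sigma_t=\textstyle\sum_i(\sgn(\mu_{i,t})-1)d_{i,t}\ge-4\gamma_tX_t .
\]

(3) Let $L=a^-+\alpha$ and $U=a^++\alpha$. For an integer $k\ge1$, put $\eta=(2+\alpha)/k$, $m=U+\eta$ and $l=L+\eta$. Each player has demand $m$ and utility $-\frac\alpha2\|\cdot\|^2$. A shared resource has a cost with slopes $a^-$ and $a^+$ on the two sides of the load $m+l$, where its value is $\pi$. Each player also has $k$ private resources, with cost $s\mapsto\pi+Lm+s$.

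Let player $1$ put $m$ on the shared resource. Let player $2$ put $l$ there, and $(m-l)/k$ on each of her private resources. With the slope $a^-$, all marginal costs of player $1$, utility included, equal $\pi+Lm$. With the slope $a^+$, all those of player $2$ are equal, since $Ul=Lm+\eta(m-l)$. So this profile is an equilibrium, and so is its mirror image. For this pair, the two sides of \eqref{eq:diam} are $2(U-L)$ and $2(U-L)\frac{U+L+2\eta}{U+L}$. Their ratio tends to $1$ as $k\to\infty$. \qed

\section{Proof of Thm.~\ref{th:contr}: Contracting the Set of VNEs}\label{app:contr}

Write $\E=\E(A)$. After extending the costs affinely outside a large interval, we may assume that all their subgradients lie in $[0,C]$. For $\eps>0$, let $s_{t,\eps}:\R\to[0,C]$ be the Yosida approximation of $\partial c_t$. It is continuous and nondecreasing, and it is characterized by
\begin{equation}\label{eq:yos}
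a=s_{t,\eps}(\xi)\iff a\in\partial c_t(\xi-\eps a).
\end{equation}
Let $\Theta=\FX\times[0,C]^{IT}$, a compact convex set. For $\theta=(z,b)\in\Theta$, define
\[
g^{\theta,\eps}_{i,t}(x)=c_t(X_t)+x_{i,t}\,s_{t,\eps}(X_t+\eps b_{i,t})+\eps(x_{i,t}-z_{i,t}).
\]

\emph{Step 1: exactly one $x$ is supported by $g^{\theta,\eps}(x)$.}
Associate to $x\in\FX(A)$ the set of profiles supported by $g^{\theta,\eps}(x)$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a solution.

Let $x,y$ be two solutions, with arrays $g,h$, and let $d=x-y$. The functions $c_t$ and $s_{t,\eps}$ are nondecreasing, and $s_{t,\eps}$ and the actions are nonnegative. Therefore
\[
(g_{i,t}-h_{i,t})d_{i,t}\ge\eps d_{i,t}^2\quad\text{if }d_{i,t}(X_t-Y_t)\ge0 .
\]
So every resource is ordered, and Lemma~\ref{lm:comp} gives $X=Y$. The last inequality then holds for all $i$ and $t$, and \eqref{eq:add} gives $d=0$.

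Call the solution $\Phi_\eps(\theta)$. The map $\Phi_\eps$ has a closed graph and takes values in a compact set, so it is continuous.

\emph{Step 2: $\Phi_\eps(\Theta)\subset\mathcal U$ for small $\eps$.}
Otherwise there are $\eps_k\to0$ and $x^k=\Phi_{\eps_k}(z^k,b^k)$ converging to some $x\notin\mathcal U$. We may assume that the slopes $a^k_{i,t}=s_{t,\eps_k}(X^k_t+\eps_kb^k_{i,t})$ converge to limits $a_{i,t}$. By \eqref{eq:yos} and the closed graph of $\partial c_t$, we have $a_{i,t}\in\partial c_t(X_t)$. In the limit, the array \eqref{eq:g} supports $x$. So $x\in\E$, a contradiction. Fix such an $\eps$.

\emph{Step 3: an approximate right inverse.}
For $z\in\E$, let $\mathcal B(z)\subset[0,C]^{IT}$ be the set of slope arrays with which $z$ satisfies Def.~\ref{def:vne}. It is nonempty, and it is convex because the conditions on the slopes are linear inequalities. The correspondence $\mathcal B$ has a compact graph, so it is upper semicontinuous.

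If $a\in\mathcal B(z)$, then \eqref{eq:yos} gives $s_{t,\eps}(Z_t+\eps a_{i,t})=a_{i,t}$. Hence $\Phi_\eps(z,a)=z$. In other words, the uniformly continuous map $(z,b)\mapsto\Phi_\eps(z,b)-z$ vanishes on the graph of $\mathcal B$.

We use Cellina's approximate selection theorem \cite[Sec.~1.12]{AC}. It applies to an upper semicontinuous correspondence from a metric space to nonempty convex subsets of a Banach space. For each $\delta>0$, it gives a continuous map, with values in the convex hull of the range, whose graph lies within $\delta$ of the graph of the correspondence.

Choose $r>0$ such that $\mathcal U$ contains the $r$-neighborhood of $\E$. For $\delta$ small enough, we obtain a continuous $b:\E\to[0,C]^{IT}$ with
\[
\|\Phi_\eps(z,b(z))-z\|<r\qquad\text{for all }z\in\E .
\]

\emph{Step 4: conclusion.}
Straight segments give a homotopy, within $\mathcal U$, from the inclusion to $z\mapsto\Phi_\eps(z,b(z))$. Fix $\theta_0\in\Theta$. The maps
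\[
z\mapsto\Phi_\eps\big((1-\tau)(z,b(z))+\tau\theta_0\big),\qquad0\le\tau\le1,
\]
continue this homotopy to a constant map. They stay in $\mathcal U$ by Step~2.

If $\E$ were the union of two disjoint nonempty compact sets, no such homotopy could exist in a union of disjoint neighborhoods of them. This proves (1).

In case (2), $\E$ is semialgebraic by the Tarski--Seidenberg theorem. Being compact, it is homeomorphic to a finite simplicial complex \cite[Thm.~9.2.1]{BCR}. It is therefore a retract of some open neighborhood $\mathcal U$ \cite[Thm.~A.7]{Hatcher}. Composing the homotopy of (1) with this retraction contracts $\E$ in itself. \qed

\section{Proof of Thm.~\ref{th:box}: Characterization of Capacities}\label{app:box}

If (1) holds, we may replace $A$ by $B$. Then (2) follows from Thm.~\ref{th:contr} and (3) from Cor.~\ref{cor:unique}. From now on, suppose that (1) fails, and put $Q=A\cap\Delta_M$.

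\begin{lemma}\label{lm:geo}
There are $X\in Q$, $\nu\in N_Q(X)$, $v\in\R^T$ and resources $s,t$ such that
\[
v_s>0>v_t,\qquad\nu_s<\nu_t ,
\]
$X-\eps v\in Q$ for all small $\eps>0$, and $X_r>0$ whenever $v_r\ne0$.
\end{lemma}

\begin{proof}
Let $[l_r,h_r]$ be the range of the coordinate $r$ on $Q$, and let $P=\Delta_M\cap\prod_r[l_r,h_r]$. By hypothesis, $Q\subsetneq P$. Put $J=\{r:l_r<h_r\}$, which is nonempty, and
\begin{align*}
V&=\{v:\ \textstyle\sum_rv_r=0,\ v_r=0\text{ for }r\notin J\},\\
P^\circ&=\{X\in P:\ l_r<X_r<h_r\text{ for }r\in J\}.
\end{align*}
The convex set $P^\circ$ contains the relative interior of $Q$. It is open in a translate of $V$ and dense in $P$.

We first find $X\in P^\circ$, a nonzero $\nu\in V\cap N_Q(X)$, and a subspace $W\subset V\cap\nu^\perp$ on which no coordinate $r\in J$ vanishes identically.

\emph{Case 1: $\dim Q<\dim V$.} Take $X$ in the relative interior of $Q$. Let $W$ be the direction space of $Q$, and take any nonzero $\nu\in V\cap W^\perp$. The condition on the coordinates holds by the definition of $J$.

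\emph{Case 2: $\dim Q=\dim V$.} The set $P^\circ$ has points inside and outside $Q$, so it meets the relative boundary of $Q$. The points with a unique supporting hyperplane are dense in the boundary of a convex body \cite[Sec.~2.2]{Schneider}. Choose such a point $X\in P^\circ$, let $\nu\in V$ be an outer normal there, and put $W=V\cap\nu^\perp$. If a coordinate $r\in J$ vanished on $W$, it would be a nonzero multiple of $\langle\nu,\cdot\rangle$ on $V$. Then $X_r$ would equal $l_r$ or $h_r$, which is excluded.

In both cases, choose $v\in W$ with $v_r\ne0$ for all $r\in J$. Suppose that $\nu_s\ge\nu_t$ whenever $v_s>0>v_t$. Then there is a number $\theta$ with $(\nu_r-\theta)v_r\ge0$ for all $r\in J$. These terms sum to zero, so $\nu$ is constant on $J$. This is impossible for a nonzero element of $V$. Hence $s$ and $t$ exist.

In Case 1, $X-\eps v\in Q$ for small $\eps$. In Case 2, replace $v$ by $v+\delta\nu$, with $\delta>0$ small enough to preserve the signs of its coordinates. Then $-v$ is interior to the tangent half-space of $Q$ at $X$, so it is a feasible direction. Finally, $X_r>l_r\ge0$ for $r\in J$.
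\end{proof}

\emph{The players.} Rescale $v$ so that $Y=X-v\in Q$, and so that $D=\sum_r(v_r)_+$ satisfies $TD\le Y_r$ whenever $v_r\ne0$. The action set of each flexible player is a segment $[y_i,x_i]$. There are three types.
\begin{itemize}
\item[(a)] For each $r\ne s$ with $v_r>0$, one player has $y_i=(D+v_r)e_s$ and $x_i=De_s+v_re_r$.
\item[(b)] For each $r\ne t$ with $v_r<0$, one player has $y_i=De_t+|v_r|e_r$ and $x_i=(D+|v_r|)e_t$.
\item[(c)] There are $k$ players with $y_i=\frac Dke_t$ and $x_i=\frac Dke_s$.
\end{itemize}
These segments have the form \eqref{eq:arc}. Their directions are $w_i=e_r-e_s$, $e_t-e_r$ and $e_s-e_t$, respectively. We have $\sum_i(x_i-y_i)=v$ and $\sum_iy_i\le Y$. Add one player whose only action is $Y-\sum_iy_i$. The resulting profiles $y$ and $x$ have loads $Y$ and $X$.

\emph{The costs.} For $0<\eta<\min(v_s,|v_t|)$ and $\Lambda>0$, let
\begin{align*}
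c_r(\xi)&=\pi_r+\eta\xi\qquad(r\ne s,t),\\
c_s(\xi)&=\pi_s+\eta\xi+\Lambda(\xi-X_s+\eta)_+,\\
c_t(\xi)&=\pi_t+\eta\xi+\Lambda(\xi-Y_t+\eta)_+ .
\end{align*}
At $x$, only resource $s$ is on a steep piece. At $y$, only $t$ is. No load is on a kink, so the arrays \eqref{eq:g} are unique; call them $g(x)$ and $g(y)$. Put
\[
\varphi_i=\langle g_i(x)+\nu,w_i\rangle,\qquad\psi_i=\langle g_i(y),w_i\rangle .
\]
The difference $\varphi_i-\psi_i$ does not depend on $\pi$. As $\eta\to0$, its limits for the three types are
\[
\nu_r-\nu_s-\Lambda D,\quad\nu_t-\nu_r-\Lambda D,\quad\nu_s-\nu_t+\tfrac{2\Lambda D}k .
\]
Choose $\Lambda$ large, then $k$ large, then $\eta$ small. Since $\nu_s<\nu_t$, we obtain $\varphi_i<\psi_i$ for every flexible player.

The offsets add $\langle\pi,w_i\rangle$ to both $\varphi_i$ and $\psi_i$. The pairs of resources used by the players are the edges of a tree, and players on the same edge are identical. We can therefore choose $\pi$ so that
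\[
\varphi_i<0<\psi_i\qquad\text{for every flexible player }i.
\]
Adding a common constant to the $\pi_r$ makes all costs positive on $\R_+$.

\emph{Two separate VNEs.} Each $y_i$ minimizes $\langle g_i(y),\cdot\rangle$ on $\X_i$, so $y\in\E(A)$. Each $x_i$ minimizes $\langle g_i(x)+\nu,\cdot\rangle$ on $\X_i$. Hence, for $z\in\FX(A)$,
\[
\textstyle\sum_i\langle g_i(x),z_i-x_i\rangle\ge-\langle\nu,Z-X\rangle\ge0 ,
\]
so $x\in\E(A)$.

Near $Y$, the costs are affine with slopes $a_r>0$. For a VNE $z$ near $y$, inequality \eqref{eq:add} reads
\[
\textstyle\sum_ra_r\big[(Z_r-Y_r)^2+\sum_i(z_{i,r}-y_{i,r})^2\big]\le0 .
\]
So $y$ is isolated in $\E(A)$. As $x\ne y$, (2) fails.

Finally, convolve the costs with a smooth, even probability density of small support. They become $C^\infty$, remain convex and strictly increasing, and do not change near $X$ and $Y$. Both profiles remain VNEs, so (3) fails. \qed

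\section{Proof of Thm.~\ref{th:ramp}: One Ramp Constraint}\label{app:ramp}

Large players on a kink are indifferent to small moves, and will act as free variables. Other players will turn these variables into a nonnegative function that vanishes on a copy of $K$. The ramp constraint will bind only where this function vanishes.

\emph{Step 1: an equation for $K$.}
The barycentric subdivision of a complex is determined by its edges. So we may assume that $K$ is the set of $\lambda\in\R^n_+$ with $\sum_j\lambda_j=1$ and $\min(\lambda_j,\lambda_k)=0$ for all $(j,k)$ in some set $\mathcal N$ of pairs $j<k$. Let $\chi=\Pi_{[0,1]}$ and
\[
F(\lambda)=\sum_{(j,k)\in\mathcal N}\big[\chi(\lambda_j)-\chi(\lambda_j-\lambda_k)\big]+n\sum_k\chi(-\lambda_k).
\]
Each bracket is at least $-\chi(-\lambda_k)$, so $F(\lambda)\ge\sum_k\chi(-\lambda_k)$. On the simplex, the bracket equals $\min(\lambda_j,\lambda_k)$. Thus $F\ge0$, and its zero set in the hyperplane $\sum_j\lambda_j=1$ is $K$.

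Let $G$ be the composition of $F$ with the orthogonal projection of $\R^n$ on this hyperplane. Using $-\chi(s)=\chi(1-s)-1$ and repeating terms, we can write
\[
G(p)=\sum_{h=1}^m\big(\chi(\langle w_h,p\rangle+\beta_h)-\tau\big),
\]
with $w_h\perp\one$ and $0\le\tau\le1$. Then $G\ge0$, and
\[
K'=\{p:\ \textstyle\sum_jp_j=0,\ G(p)=0\}
\]
is a translate of $K$. Put $w_0=-\sum_{h=1}^mw_h$.

\emph{Step 2: the game.}
After dividing costs and utilities by a constant, we may assume that $c$ has slope $1$ near $\bar X-b$. Let $a^-<a^+$ be its slopes at $\bar X$, and let $\bar a$ be their mean. Put
\[
\kappa=\frac1{2m(a^++6)},\qquad\kappa_{jh}=\kappa+\delta w_{h,j},
\]
where $\delta>0$ is so small that all $\kappa_{jh}$ lie in $(0,\frac12)$. Also put
\[
\Gamma=1+(n+1)\kappa,\qquad b_h=\frac{\Gamma(\beta_h-\tau)}{1+n\kappa}.
\]
A constant $R_1>0$ is fixed in Step~5, and $R_2=(nR_1^2+m)^{1/2}$. The scale $\eps>0$ is chosen last, small enough for all that follows.

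The resources are $\sH,\sR,\sO,\sN,\sS$, together with $\mathsf I_j$ for $1\le j\le n$ and $\mathsf J_h$ for $0\le h\le m$. We number them so that $\sO$ is resource $1$ and $\sR$ is resource $T$. The reference load is $\bar X$ on $\sH$ and $\sR$, and $\bar X-b$ elsewhere.

Each flexible player moves an amount $\eps z$ from a source to a destination, where $z$ ranges over an interval:
\begin{center}
\begin{tabular}{lll}
Move & Variable & Interval\\\hline
$\sH\to\mathsf I_j$ & $\theta_j$ & $[-R_1,R_1]$\\
$\mathsf I_j\to\mathsf J_h$, $h\ge0$ & $z_{jh}$ & $[-R_2,R_2]$\\
$\mathsf J_h\to\sO$, $h\ge1$ & $f_h$ & $[-\tau,1-\tau]$\\
$\sN\to\sO$ & $z_\sN$ & $[0,1]$\\
$\sS\to\sR$ & $z_\sS$ & $[0,m+1]$\\
$\sR\to\sO$ & $z_\sR$ & $[0,m+1]$
\end{tabular}
\end{center}
A player with source $\sH$ or $\sR$ is called \emph{large}. Her own load on the source is $\ell-\eps z$, where $\ell=\bar X/(n+1)$. The player $\sS\to\sR$ has own load $\eps z_\sS$ on $\sR$. The other own loads on sources and destinations are $O(\eps)$, chosen to be nonnegative on the whole interval. All these action sets have the form \eqref{eq:arc}. One more player has a single action, which brings the loads to their reference values when all variables are zero. This action is nonnegative for small $\eps$.

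Write the load of a resource $r$ as its reference value plus $\eps\xi_r$. Abbreviate $\xi_j=\xi_{\mathsf I_j}$, $\xi=(\xi_j)_j$ and $\zeta_h=\xi_{\mathsf J_h}$. Put $f_0=0$ and $f=\sum_hf_h$. Then
\begin{equation}\label{eq:loads}
\begin{aligned}
\xi_j&=\theta_j-\textstyle\sum_hz_{jh},&\zeta_h&=\textstyle\sum_jz_{jh}-f_h,\\
\xi_\sO&=f+z_\sN+z_\sR,&\xi_\sR&=z_\sS-z_\sR,
\end{aligned}
\end{equation}
and $\xi_\sH=-\sum_j\theta_j$, $\xi_\sN=-z_\sN$, $\xi_\sS=-z_\sS$.

For small $\eps$, the ramp constraint reduces to $\xi_\sR\le\xi_\sO$. Write its multiplier as $\eps\mu$ with $\mu\ge0$. It acts as a toll $\eps\mu$ on $\sR$ and $-\eps\mu$ on $\sO$. For a flexible player, let $\varphi$ be her marginal cost at the destination minus that at the source, with tolls and utility included. Her \emph{optimality condition} is that, for some admissible slope, $\varphi\ge0$ unless $z$ is maximal, and $\varphi\le0$ unless $z$ is minimal.

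The constraints are polyhedral. So the VNEs are the profiles that satisfy these conditions for some $\mu\ge0$, with $\xi_\sR\le\xi_\sO$ and $\mu(\xi_\sO-\xi_\sR)=0$. The Nash equilibria are the profiles that satisfy the conditions with $\mu=0$.

We now choose the utilities. The vector $y_i^0$ lets us add any constant to $\varphi$. Put $P=\xi_\sO+1-\mu$.

For a move $r\to r'$ that avoids $\sH$ and $\sR$,
\[
\varphi=\eps\big(\xi_{r'}-\xi_r+(2+4\omega_i)z\big)+\text{constant},
\]
with $P$ in place of $\xi_{r'}$ if $r'=\sO$. The number $1/(2+4\omega_i)$ can take any value in $(0,\frac12)$. So we can make the optimality conditions of these players equal to
\begin{align}
z_{jh}&=\Pi_{[-R_2,R_2]}\big(\kappa_{jh}(\xi_j-\zeta_h)\big),\label{eq:v1}\\
f_h&=\Pi_{[-\tau,1-\tau]}\big(\kappa(\zeta_h-P)+b_h\big),\label{eq:v2}\\
z_\sN&=\Pi_{[0,1]}\big(\kappa(-z_\sN-P)\big).\label{eq:v3}
\end{align}
All other players have $\omega_i=1$. For the player $\sS\to\sR$, choose the constant so that
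\begin{equation}\label{eq:small}
\varphi=c(X_\sR)-c(\bar X)+\eps\big(\mu-1+(a+6)z_\sS\big),
\end{equation}
where $a\in\partial c(X_\sR)$. For a large player with source $r$, choose it so that
\begin{equation}\label{eq:large}
\varphi=-\ell(a-\bar a)-2\eps\mu\,\one_{\{r=\sR\}}+O(\eps),
\end{equation}
where $a\in\partial c(X_r)$. The remainder is uniform over all profiles and slopes, and does not involve $\mu$.

For small $\eps$, \eqref{eq:large} has three consequences. If $\xi_r>0$, the variable must be maximal. If $r=\sH$ and $\xi_\sH<0$, it must be minimal. If $\xi_r=0$ and $\mu=1$, every value is optimal, because $\varphi$ changes sign as $a$ ranges over $[a^-,a^+]$. By the first two, the optimality conditions imply
\begin{equation}\label{eq:hubs}
\xi_\sH=0,\qquad\xi_\sR\le0 .
\end{equation}

\emph{Step 3: solving \eqref{eq:v1} and \eqref{eq:v2}.}
By \eqref{eq:v1}, $z_{jh}(\xi_j-\zeta_h)\ge0$. With \eqref{eq:loads}, this gives
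\[
\|(\xi,\zeta)\|^2\le\textstyle\sum_j\xi_j\theta_j-\sum_h\zeta_hf_h\le R_2\|(\xi,\zeta)\| .
\]
Hence $|\kappa_{jh}(\xi_j-\zeta_h)|\le R_2$, and the projection in \eqref{eq:v1} can be dropped.

Let $\Sigma=\sum_j\xi_j$. Since $\sum_j\kappa_{jh}=n\kappa$,
\begin{equation}\label{eq:zeta}
(1+n\kappa)\zeta_h=\kappa\Sigma+\delta\langle w_h,\xi\rangle-f_h .
\end{equation}
Sum over $0\le h\le m$, and use $\sum_hw_h=0$ and $\Sigma+\sum_h\zeta_h+f=-\xi_\sH$. We obtain
\begin{equation}\label{eq:cons}
\big(1+(n+m+1)\kappa\big)\Sigma+n\kappa f=-(1+n\kappa)\xi_\sH .
\end{equation}

For $B\ge0$, the equations $z=\Pi_Z(s-Bz)$ and $z=\Pi_Z(s/(1+B))$ are equivalent, as both say that $s-(1+B)z\in N_Z(z)$. Put $p=\kappa\delta\xi/\Gamma$ and $\rho=\kappa(1+n\kappa)/\Gamma\le\kappa$. Given \eqref{eq:zeta}, condition \eqref{eq:v2} is therefore equivalent to
\begin{equation}\label{eq:f}
f_h=\chi\big(\langle w_h,p\rangle+\beta_h+\kappa^2\Sigma/\Gamma-\rho P\big)-\tau .
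\end{equation}

\emph{Step 4: when the constraint is not slack.}
Suppose that a profile of $\FX$ satisfies the optimality conditions for some $\mu\ge0$, and that $\xi_\sO\le\xi_\sR$. We show that $\mu=1$ and $p\in K'$.

By \eqref{eq:hubs}, both $\xi_\sO$ and $\xi_\sR$ are nonpositive. By \eqref{eq:loads},
\begin{equation}\label{eq:bal}
f+z_\sN+z_\sS=\xi_\sO+\xi_\sR\le0 .
\end{equation}
So $f\le0$, and \eqref{eq:cons} gives $\Sigma\ge0$. Since $\chi$ is nondecreasing and $1$-Lipschitz, \eqref{eq:f} yields
\begin{equation}\label{eq:fG}
f\ge G(p)-m\kappa P_+ .
\end{equation}

Next, $z_\sS\le-f\le m$, so $z_\sS$ is not maximal. Hence \eqref{eq:small} is nonnegative for some $a\le a^+$. As $c(X_\sR)\le c(\bar X)$,
\[
(a^++6)z_\sS\ge1-\mu=P-\xi_\sO\ge P .
\]
Thus $z_\sS\ge2m\kappa P_+$. Combining this with \eqref{eq:bal} and \eqref{eq:fG},
\[
0\ge\xi_\sO+\xi_\sR\ge G(p)+m\kappa P_++z_\sN .
\]
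The three terms on the right are nonnegative. So $\xi_\sO=\xi_\sR=G(p)=z_\sN=0$ and $P\le0$. With $z_\sN=0$, \eqref{eq:v3} gives $P\ge0$. Hence $P=0$ and $\mu=1$.

Now \eqref{eq:fG} gives $f=0$. Then $z_\sS=z_\sR=0$ by \eqref{eq:bal} and \eqref{eq:loads}, and $\Sigma=0$ by \eqref{eq:cons}. So $p\in K'$.

\emph{Step 5: the set $\mathcal F$.}
For $p\in K'$, define a profile as follows. Let $\xi=\Gamma p/(\kappa\delta)$. Define $f_h$ for $h\ge1$ by \eqref{eq:f} with $\Sigma=P=0$, and $\zeta_h$ by \eqref{eq:zeta}. Then set
\[
z_{jh}=\kappa_{jh}(\xi_j-\zeta_h),\qquad\theta_j=\xi_j+\textstyle\sum_hz_{jh},
\]
and $z_\sN=z_\sS=z_\sR=0$. By Steps 3 and 4, every profile considered in Step~4 has this form.

These formulas are continuous in $p$ and do not involve $R_1$, $R_2$ or $\eps$. Fix $R_1$ larger than all $|\theta_j|$ on the compact set $K'$. The estimate at the start of Step~3 then gives $|z_{jh}|\le R_2$, so the profile lies in $\FX$. By \eqref{eq:zeta}, its load deviations on the $\mathsf I_j$ and $\mathsf J_h$ are indeed $\xi$ and $\zeta$.

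We have $f=G(p)=0$. So $\xi_\sO=\xi_\sR=0$, and $\xi_\sH=0$ by \eqref{eq:cons}. Take $\mu=1$, so that $P=0$. Then \eqref{eq:v1}--\eqref{eq:v3} hold, \eqref{eq:small} vanishes, and the large players satisfy their conditions. The profile is therefore a VNE, and the constraint binds.

Let $\mathcal F$ be the set of these profiles. Since $p$ can be read from the loads, the map $K'\to\mathcal F$ is a continuous bijection from a compact set, hence a homeomorphism.

By Step~4, a VNE with $\mu>0$ lies in $\mathcal F$. A VNE with $\mu=0$ is a Nash equilibrium. Conversely, a Nash equilibrium satisfies the optimality conditions with $\mu=0\ne1$. Step~4 then forces $\xi_\sR<\xi_\sO$, so it is a VNE at which the constraint is slack. This proves $\E(A)=\E(\R^T)\sqcup\mathcal F$. Finally, $\E(\R^T)$ is contractible by Thm.~\ref{th:contr}. \qed

\end{document}
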